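# Abundant Short Cycles Force Exponential Benefits of Time-Varying Control Scheduling in Contractive Single-Input Networks

Claude

*Autonomous unpublished manuscript*

**We ask how much control energy is saved by moving a single actuator among the nodes of a linear network instead of fixing it at the best node. Consider any weighted, directed network of $n$ nodes that is controllable from some node and satisfies $\|A\|\le\rho<1$, and any horizon of at least $2n$ steps. Suppose the closed walks of some length have total weight at least $\epsilon n$ in absolute value. We prove that, for large $n$, time-varying scheduling then lowers both the worst-case and the average control energy by a factor $e^{cn}$, where $c>0$ depends only on $\rho$ and $\epsilon$. No assumption on centralities or eigenvectors is needed. Among criteria based on the spectrum, this one is exact when the eigenvalues stay in a smaller disc: if the weight per node of closed walks of each length vanishes, then some signed network with the same spectrum has only a subexponential benefit. For subexponential horizons, we extend the exponential benefit to transmission networks on connected undirected graphs with bounded degrees and comparable weights. Finally, we show that contractive Gaussian networks benefit exponentially if and only if opposite edges are correlated.**

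## 1 Introduction

A large network that is controllable from one node is rarely controllable at a reasonable cost, since the energy needed to reach some states typically grows exponentially with the number of nodes [3, 4]. One possible remedy is to replace the time-invariant control schedule (TICS) by a time-varying control schedule (TVCS), in which the input enters at different nodes at different times. Relocating an actuator has a price, so one would like to know which networks repay it, and by how much.

Nozari, Pasqualetti and Cortés [1, 2] posed this question and studied it for the trace of the controllability Gramian. They found that TVCS helps when different nodes are the most central at different scales, with gains of up to about 35% in real networks. The trace, however, does not bound the control energy, and it can be large for an uncontrollable network. For the measures that do bound the energy, [1] reports gains of several orders of magnitude in one five-node network and no gain in another. It leaves these measures aside because they become numerically inaccessible beyond about fifteen nodes.

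Other work does not settle the comparison. Scheduling algorithms are given in [5, 6, 7] and surveyed in [8]. The guarantees of [6] are relative to full actuation and limit the number of inputs only on average over time. The method of [7] respects a limit at every step and guarantees controllability, but treats energy heuristically. In continuous time, [9] determines the gap between a scalar actuator and a convex relaxation for a fixed system as the horizon tends to zero. The advantages found in [10] come from varying the edges. To our knowledge, no structural condition on a general network was known to guarantee that one moving input is exponentially better than the best fixed one.

In this paper we give such a condition. It involves the *feedback index* $\mathcal F(A)=\sum_{k\ge1}|\operatorname{tr}A^k|$, which adds up the weights of closed walks. For networks with $\|A\|\le\rho<1$ and a long enough horizon, we show that the energy benefit of TVCS is at least exponential in $\mathcal F(A)$, up to a polynomial factor in $n$. We then prove a converse at the level of spectra, treat marginally stable undirected networks, and classify Gaussian networks. The conclusions differ markedly from those for the trace. The undirected line, for instance, is a basic example in [1] of a network that gains nothing, yet its energy gain is exponential.

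Our proofs use several known tools: Hardy-space models of contractions [11], maximal-volume bases [12], and volume sampling [13, 14], here with one choice from each of several groups as in [15]. The new step is to perform the sampling in the Hardy space, where each relocation of the actuator contributes a fixed contraction factor. This lets us compare the two optimal energies without estimating either of them.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, and $\mathcal N=\{1,\dots,n\}$. The network matrix $A\in\mathbb R^{n\times n}$ may have entries of either sign. Its eigenvalues are $\lambda_1,\dots,\lambda_n$, and $p(w)=\det(wI-A)$. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

### 2.1 The Hardy space

The space $H^2$ consists of the power series $g(z)=\sum_{l\ge0}g_lz^l$ with $\|g\|_H^2=\sum_l|g_l|^2<\infty$. This norm is also the root mean square of $g$ on the unit circle. For $|w|<1$, the functional $\mathrm{ev}_w(g)=g(w)$ has squared norm $1/(1-|w|^2)$. Multiplication by
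$$\phi_w(z)=\frac{z-w}{1-\bar wz}$$
maps $H^2$ isometrically onto the kernel of $\mathrm{ev}_w$. If $\|A\|\le\rho<1$, then the Cauchy–Schwarz inequality and von Neumann's inequality [11] give, respectively,
$$\|g(A)\|\le\frac{\|g\|_H}{\sqrt{1-\rho^2}},\qquad \|\phi_w(A)\|\le\max_{|z|\le\rho}|\phi_w(z)|=\frac{\rho+|w|}{1+\rho|w|}<1. \tag{1}$$

### 2.2 Gram determinants

For finitely many bounded functionals on a Hilbert space, $\Gamma$ denotes the determinant of their matrix of inner products. It is a positive semidefinite Hermitian form in each functional separately. If the functionals are split into two groups, then
$$\Gamma(\text{all})=\Gamma(\text{first group})\cdot\Gamma(\text{second group, restricted to the common kernel of the first}). \tag{2}$$

## 3 Problem Statement: Energy Benefit of Time-Varying Control Scheduling

We use the single-input model of [1],
$$x(k+1)=Ax(k)+e_{\iota_k}u(k),\qquad k\in\{0,\dots,K-1\},$$
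where $\iota_k\in\mathcal N$ is the control node at time $k$. It is convenient to count time backwards. We call $j_k=\iota_{K-1-k}$ the node at *lag* $k$, so that the Gramian is
$$\mathcal W=\sum_{k=0}^{K-1}A^ke_{j_k}e_{j_k}^T(A^T)^k .$$
Reaching $x_f$ from the origin requires energy $x_f^T\mathcal W^{-1}x_f$. We therefore call
$$f(\mathcal W)=\lambda_{\min}(\mathcal W)\qquad\text{and}\qquad f(\mathcal W)=\operatorname{tr}(\mathcal W^{-1})^{-1}$$
the *energy measures*. They correspond to the worst and the average unit target, and they are within a factor $n$ of each other.

Let $f^{\rm TV}_{\max}$ be the maximum of $f(\mathcal W)$ over all schedules, and $f^{\rm TI}_{\max}$ its maximum over constant schedules. As in [1], the benefit $\chi$ of TVCS is defined by
$$1+\chi=f^{\rm TV}_{\max}/f^{\rm TI}_{\max}.$$
**Throughout, $K\ge n$ and the network is controllable from at least one node.** Otherwise $f_{\max}^{\rm TI}=0$ and the ratio is undefined.

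If $\|A\|\le\rho<1$, every schedule has $1\le\operatorname{tr}\mathcal W\le1/(1-\rho^2)$, so the benefit measured by the trace is bounded independently of $n$. The energies vary on an exponential scale, which suggests the following version of [1, Problem 1].

**Problem 1.** For the energy measures, determine from the structure of $A$ whether $1+\chi$ grows exponentially with $n$.

## 4 Main Results

We first introduce the structural quantity behind our answer. We then show that it forces an exponential benefit, that no other spectral quantity does better, and that strict contractivity can be relaxed for undirected networks. The theorems are proved in Appendix B.

### 4.1 The Feedback Index

**Definition 4.1 *(Feedback index).*** The feedback index of a network with spectral radius less than one is
$$\mathcal F(A)=\sum_{k\ge1}|\operatorname{tr}A^k| .$$

Here $\operatorname{tr}A^k$ is the total weight of the closed walks of length $k$. Self-loops, reciprocated edges and directed triangles all contribute, while acyclic networks have $\mathcal F(A)=0$. If $\|A\|\le\rho$, the $k$th term is at most $n\rho^k$. Thus $\mathcal F(A)\le n\rho/(1-\rho)$, and an index of order $n$ must come from walks of bounded length.

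The index is related to the centralities used in [1]. For nonnegative weights,
$$\mathcal F(A)=\sum_{i}\big[((I-A)^{-1})_{ii}-1\big],$$
so it is obtained from the resolvent communicabilities. For undirected networks, $\mathcal F(A)\ge\operatorname{tr}A^2=\sum_iR_i(1)$, where $R_i(k)=\|A^ke_i\|^2$ is the $2k$-communicability of node $i$. In both cases the sum of the centralities matters, and their ranking plays no role.

### 4.2 Networks with Exponential Benefit

**Theorem 4.2 *(Feedback forces a benefit).*** For every $\rho\in(0,1)$ there is $c>0$ with the following property. Let $\|A\|\le\rho$, and let $a$ be an integer with
$$1\le a\le\min\{c\,\mathcal F(A),\,K-n\}.$$
Then
$$1+\chi\ge c\,n^{-4}e^{ca}\quad\text{for both energy measures},$$
and $1+\chi\ge(c\,n^{-3}4^a)^a$ for $f=\det$. Each bound is achieved by a schedule that differs from an optimal TICS in at most $a$ time steps. $\square$

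Suppose that $K\ge2n$ and $|\operatorname{tr}A^k|\ge\epsilon n$ for some $k\ge1$. Then we may take $a$ proportional to $n$. For large $n$, TVCS divides both energies by $e^{c'n}$ and multiplies the determinant by $e^{c'n^2}$, where $c'>0$ depends only on $\rho$ and $\epsilon$. The bounds are uniform in $K$, so a longer horizon never lets TICS catch up. The matrix $A$ need not be invertible, diagonalizable or irreducible.

The theorem also speaks to implementation cost. Apart from the polynomial prefactor, each time step spent away from the fixed node buys a constant factor in energy, for up to $\min\{c\mathcal F(A),K-n\}$ steps.

The mechanism has three parts. First, a fixed actuator needs only $n$ of its time steps, up to a polynomial loss, so $a$ of the lags below $n+a$ are spare. Second, feedback guarantees many directions that the fixed node barely excites but other nodes excite much more strongly at those lags. Third, directions in state space can be represented by analytic functions, and each well-chosen relocation constrains these functions as an additional zero would. A function of unit norm with $a$ zeros in a compact part of the disc is exponentially small in $a$ there.

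For nonnegative networks, the norm condition can be replaced by a condition on the spectral radius.

**Proposition 4.3 *(Diagonal rescaling).*** Let $D$ be a positive diagonal matrix with condition number at most $\kappa$. For the energy measures, the values of $1+\chi$ for $A$ and $DAD^{-1}$ are within a factor $\kappa^4$.

In particular, let $A$ be nonnegative with spectral radius less than $\rho<1$. Let $\kappa$ be the largest entry of the Katz vectors $x=(I-A/\rho)^{-1}\mathbf 1$ and $z=(I-A^T/\rho)^{-1}\mathbf 1$. Then $1+\chi\ge c(\kappa n)^{-4}e^{ca}$ for the energy measures, with $c$ and $a$ as in Theorem 4.2. $\square$

### 4.3 Sharpness of the Criterion

The feedback index depends only on the spectrum. The next result shows that a spectrum with little feedback cannot force a large benefit.

**Theorem 4.4 *(Converse).*** Let $A$ have spectral radius less than $\rho<1$. There is a real matrix $\hat A$ with the same characteristic polynomial, controllable from one node and with $\|\hat A\|\le\rho$, whose benefit satisfies
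$$1+\chi\le\frac{n^2}{(1-\rho^2)^2}\,e^{4\mathcal F(A/\rho)}$$
for both energy measures and every $K\ge n$. $\square$

Together, the two theorems give an exact criterion.

**Corollary 4.5 *(Spectral dichotomy).*** Fix $0<\rho_0<\rho<1$, an energy measure, and horizons $K_n\ge2n$. Let $p_n$ be real monic polynomials of degree $n$ whose roots $\lambda_{n,i}$ have modulus at most $\rho_0$. Let $\underline\chi_n$ be the infimum of $\chi$ over real networks with characteristic polynomial $p_n$ and norm at most $\rho$. Then
$$\log(1+\underline\chi_n)=o(n)\iff \frac1n\sum_i\lambda_{n,i}^k\to0\ \text{ for every }k\ge1. \qquad\square$$

The corollary concerns what a spectrum guarantees. It does not assert that every network with little feedback has a small benefit.

### 4.4 Marginally Stable Undirected Networks

Conservation laws produce eigenvalues on and near the unit circle. For undirected networks, these are harmless provided that they form a small fraction of the spectrum. Let $\bar R(k)=\frac1n\sum_iR_i(k)$ be the mean $2k$-communicability.

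**Theorem 4.6 *(Undirected networks without a stability margin).*** Consider a sequence of symmetric networks with $n\to\infty$ and $\|A\|\le1$, such that
$$\liminf_{n\to\infty}\bar R(1)>0,\qquad \lim_{k\to\infty}\limsup_{n\to\infty}\bar R(k)=0. \tag{3}$$
If $K\ge2n$ and $\log K=o(n)$, then $\liminf\frac1n\log(1+\chi)>0$ for both energy measures. $\square$

## 5 Case Study: Deterministic and Random Networks

In this section $f$ is an energy measure and $K\ge2n$.

**Chains and lines.** A directed chain with uniform weight $\alpha\in(0,1)$ has no feedback. Control from its first node gives $\lambda_{\min}(\mathcal W)=\alpha^{2n-2}$. By inequality (13) below, no schedule improves this by more than a factor $1/(1-\alpha^2)$.

The undirected line with uniform weight $\alpha\in(0,1/2)$ is controllable from an end and has $\operatorname{tr}A^2=2(n-1)\alpha^2$. Theorem 4.2 gives $1+\chi\ge e^{\Omega(n)}$, while Lemma A.5 and (13) give $1+\chi\le e^{O(n)}$. The order of the exponent in Theorem 4.2 is therefore optimal. Under the trace, [1] classifies both of these networks as gaining nothing.

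**Induction networks.** In [1], these have $A=e^{(C-\alpha I)T_s}$, with a nonnegative connectivity matrix $C$, $\alpha>0$ and $T_s=0.2/\|\alpha I+C\|$. Suppose $\alpha\ge(1+\epsilon)\|C\|$ for a fixed $\epsilon>0$. Then $0.1\le\alpha T_s\le0.2$, and hence
$$\|A\|\le e^{-0.1\epsilon/(1+\epsilon)},\qquad \operatorname{tr}A\ge e^{-0.2}n .$$
Every such network that is controllable from a node benefits exponentially. Under the trace, induction networks were found in [1] to benefit the least.

**Transmission networks.** These have $A=CD^{-1}$, where $D$ is the diagonal matrix of column sums of $C$. Their spectral radius is one.

**Corollary 5.1 *(Transmission networks).*** Fix $\Delta$. Consider transmission networks on connected undirected graphs with $n\to\infty$, nonzero weights at least $1$ and weighted degrees at most $\Delta$, each controllable from some node. If $K\ge2n$ and $\log K=o(n)$, then $\liminf\frac1n\log(1+\chi)>0$. $\square$

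**Gaussian networks.** The networks of Theorem 4.4 are specially constructed. Our last result shows that feedback also decides the matter in a standard random model. The parameter $\tau$ controls the correlation between opposite edges.

**Theorem 5.2 *(Gaussian networks).*** Let $A=\sigma n^{-1/2}(X+\tau X^T)$, where $X$ has independent standard normal entries, and where $\tau\in[-1,1]$ and $0<\sigma<1/(2+2|\tau|)$ are fixed. Let $K\ge2n$ and let $f$ be an energy measure.

1. If $\tau\neq0$, there is $c>0$ such that $1+\chi\ge e^{cn}$ with high probability.
2. If $\tau=0$, then $\frac1n\log f^{\rm TV}_{\max}$ and $\frac1n\log f^{\rm TI}_{\max}$ both converge in probability to $2\log\sigma-1$. In particular, $\frac1n\log(1+\chi)\to0$ in probability. $\square$

The second statement covers all $n^K$ schedules, including those chosen with full knowledge of $A$. The proof is in Appendix C.

## 6 Conclusions and Discussion

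For contractive single-input networks, a non-vanishing weight of closed walks per node guarantees an exponential energy benefit from TVCS. The test requires only traces of low powers of $A$, so it remains usable when the smallest Gramian eigenvalue is far below machine precision. It is exact among spectral criteria in the sense of Corollary 4.5, and exact within the Gaussian family. The benefit is relative: the energy under the best schedule may still be exponentially large.

Several questions remain. Our constants are not optimized, and the bounds say nothing at the shortest horizon $K=n$. The energy-saving schedule is drawn from an explicit distribution, but we do not give a polynomial-time sampler. Finally, the proof uses scalar analytic functions, and we have not treated multiple inputs.

# Appendix

## A Additional Lemmas

In this section $\|A\|<1$, and $b$ is a coordinate vector such that $(A,b)$ is controllable. Let $\mathcal W_K^b$ be the Gramian of the constant schedule at $b$. For $y\in\mathbb R^n$, put
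$$s_k(y)=y^TA^kb,\qquad |y|_K^2=\sum_{k<K}s_k(y)^2=y^T\mathcal W_K^by .$$
By controllability, the vectors $Q(A)b$ fill $\mathbb R^n$ as $Q$ ranges over real polynomials, and $Q(A)b=0$ exactly when $p$ divides $Q$.

**Lemma A.1 *(Spare lags).*** If $1\le a\le K-n$, there is a set $T\subset\{0,\dots,n+a-1\}$ of size $a$ such that
$$\sum_{k<K,\ k\notin T}s_k(y)^2\ge\frac{|y|_K^2}{nK}\qquad\text{for all }y .$$

*Proof.* Among the vectors $A^kb$, $k<K$, choose $n$ whose determinant has the largest modulus, and let $S$ be their lags. By Cramer's rule, each of the $K$ vectors is a combination of these with coefficients in $[-1,1]$. Hence $s_k(y)^2\le n\sum_{l\in S}s_l(y)^2$ for $k<K$. Take for $T$ any $a$ elements of $\{0,\dots,n+a-1\}\setminus S$. $\square$

We next represent vectors by functions. Let $\Theta(w)=\sum_l\theta_lw^l$ be a real polynomial of degree at most $K$ that is divisible by $p$. Since $\Theta(A)=0$,
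$$F_y(w):=\Theta(w)\,y^T(wI-A)^{-1}b=\sum_{l,k\ge0}\theta_{l+k+1}s_k(y)\,w^l . \tag{4}$$
This polynomial has degree less than $K$, and each coefficient is at most $\|\Theta\|_H|y|_K$ in modulus. Moreover, for all $y,v\in\mathbb R^n$,
$$y^TF_v(A)=v^TF_y(A). \tag{5}$$
Indeed, for any polynomial $Q$, Cauchy's formula gives
$$y^TF_v(A)Q(A)b=\frac1{2\pi i}\oint_{|w|=1}Q(w)\Theta(w)\,[v^T(wI-A)^{-1}b]\,[y^T(wI-A)^{-1}b]\,dw,$$
which is symmetric in $y$ and $v$.

**Lemma A.2 *(Finite-horizon function model).*** Let $\beta=2\sqrt K/(1-\|A\|^2)$. There are a vector $v$ with $|v|_K\le1$ and a linear map $y\mapsto g_y\in H^2$, where $g_y$ has real coefficients, such that
$$y^T=v^Tg_y(A),\qquad\|g_y\|_H\le\beta|y|_K .$$

*Proof.* Among real polynomials $q$ with $\deg q\le K-n$ and $q(0)=1$, choose the one that minimizes $\|pq\|_H$. Put $\Theta=pq/\|pq\|_H$. By minimality, $\Theta$ is orthogonal to $w^{l+1}p$ for $0\le l<K-n$. So $(\theta_1,\dots,\theta_K)$ is orthogonal to the coefficient vectors of $w^lp$ for these $l$. These vectors span the kernel of $[b\ Ab\ \cdots\ A^{K-1}b]$. Therefore some $v$ has $s_k(v)=\theta_{k+1}$ for all $k<K$, and $|v|_K\le1$.

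Let $c_l=\sum_{k\ge0}\theta_{k+l}\theta_k$, so that $c_0=1$. By (4), $F_v=\sum_{l\ge0}c_lw^l-\theta_0\Theta$. On the unit circle we have $|\Theta|^2=1+2\operatorname{Re}\sum_{l\ge1}c_lw^l$, and thus
$$2\operatorname{Re}F_v=1+|\Theta|^2-2\theta_0\operatorname{Re}\Theta=1-\theta_0^2+|\Theta-\theta_0|^2\ge1-\theta_0^2 .$$
To bound $\theta_0$, consider the Blaschke product
$$B(w)=\prod_i\phi_{\lambda_i}(w)=\frac{p(w)}{\det(I-wA)} .$$
The function $\Theta/B$ lies in $H^2$ and has norm one. Hence $|\theta_0|\le|B(0)|=|\det A|\le\|A\|$.

By the minimum principle, $\operatorname{Re}F_v\ge(1-\|A\|^2)/2$ on the closed disc. Set $g_y=F_y/F_v$. The two claims follow from (5) and from $\|F_y\|_H\le\sqrt K|y|_K$. $\square$

Feedback enters through the function
$$h(w)=\log\left|\frac{w^n}{B(w)}\right| .$$

**Lemma A.3 *(Directions visible at large lags).*** Suppose that every $w$ in the disc $|w-w_0|\le\delta$ satisfies $\delta\le|w|\le1-\delta$ and $\|(wI-A)^{-1}\|\le1/\delta$. Let $a\ge1$ be an integer with $h(w_0)\ge a\log(9/\delta^3)$. Then there is an $a$-dimensional subspace $\mathcal Y\subset\mathbb R^n$ such that
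$$\|y^TA^k\|\ge2^a|y|_K\qquad\text{for all }y\in\mathcal Y,\ k\le n+a,\text{ and all }K. \tag{6}$$

*Proof.* For a real polynomial $P$ of degree less than $a$, define $y_P$ by requiring
$$y_P^TQ(A)b=\frac1{2\pi i}\oint_{|w|=1}\frac{P(w)Q(w)}{B(w)}\,dw$$
for all polynomials $Q$. This is consistent because the integral vanishes when $p$ divides $Q$. The number $s_k(y_P)$ is the coefficient of $w^{-k-1}$ in the Laurent series of $P/B$ on the unit circle. Hence $y_P$ is real and $|y_P|_K\le\|P\|_H$.

Let $\Phi=w^{n+a}P/B$. Separating negative and nonnegative powers gives the identity of rational functions
$$\Phi(w)=y_P^TA^{n+a}(wI-A)^{-1}b+\Phi_+(w),$$
where $\Phi_+$ is a polynomial with $\|\Phi_+\|_H\le\|P\|_H$. Therefore, on the circle $|w-w_0|=\delta$,
$$\delta|\Phi(w)|\le\|y_P^TA^{n+a}\|+\|P\|_H . \tag{7}$$

Now let $P\ne0$. For any $\zeta\in\mathbb C$, the mean of $\log|w-\zeta|$ over this circle is
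$$\log\max\{\delta,|\zeta-w_0|\}\ge\log\big(\delta(1+|\zeta|)/3\big).$$
Also, $\|P\|_H$ is at most the modulus of the leading coefficient times $\prod(1+|\zeta|)$, taken over the roots of $P$. So the mean of $\log|P|$ is at least $\log\|P\|_H+a\log(\delta/3)$. The function $h+a\log|w|$ is harmonic near the closed disc $|w-w_0|\le\delta$. It follows that, somewhere on the circle,
$$\delta|\Phi(w)|\ge\delta\,e^{h(w_0)}(\delta^2/3)^a\|P\|_H\ge3^a\|P\|_H .$$
By (7), $\|y_P^TA^{n+a}\|\ge2^a\|P\|_H$. Thus $P\mapsto y_P$ is injective, and we take $\mathcal Y$ to be its image. Smaller lags are covered because $\|A\|<1$. $\square$

We now choose the nodes at the spare lags. Take $T$ and $v$ from Lemmas A.1 and A.2. For $x=(x_k)_{k\in T}$ with $x_k\in\mathbb C^n$, define $L_x:H^2\to\mathbb C^T$ by
$$(L_xg)_k=v^Tg(A)A^kx_k .$$
Let $\Gamma(x)=\det(L_xL_x^*)$, and let $\varepsilon_x(w)$ be the norm of $\mathrm{ev}_w$ restricted to $\ker L_x$. Write $\Gamma(w;x)$ for the Gram determinant of $\mathrm{ev}_w$ together with the $a$ components of $L_x$. Applying (2) in both orders, and using $\ker\mathrm{ev}_w=\phi_wH^2$, gives the key identity
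$$\Gamma(x)\,\varepsilon_x(w)^2=\Gamma(w;x)=\frac{\Gamma\big((\phi_w(A)x_k)_{k\in T}\big)}{1-|w|^2}. \tag{8}$$

For $j\in\mathcal N^T$, write $e_j=(e_{j_k})_{k\in T}$, and let $Z=\sum_j\Gamma(e_j)$. The *sampled schedule* uses $b$ at all lags outside $T$. At the lags in $T$, it uses the nodes $j$ with probability $\Gamma(e_j)/Z$. With $L=L_{e_j}$, define
$$\eta=\|v\|^{-2}\sup\{\|v^Tg(A)\|^2:\ Lg=0,\ \|g\|_H\le1\}.$$

**Lemma A.4 *(The sampled schedule).*** Let $1\le a\le K-n$, and suppose an $a$-dimensional subspace satisfies (6). Then $Z>0$, and the Gramian $\mathcal W$ of the sampled schedule satisfies
$$\mathbb E\,\frac{\lambda_{\min}(\mathcal W_K^b)}{\lambda_{\min}(\mathcal W)}\le2n\beta^2\big(K\,\mathbb E\eta+a\beta^24^{-a}\big). \tag{9}$$

*Proof.* The complex span of $\{g_y:y\in\mathcal Y\}$ has dimension $a$. By (6), applied to real and imaginary parts, its elements satisfy
$$\|v^Tg(A)A^k\|\ge2^a\beta^{-1}\|g\|_H,\qquad k\in T.$$

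Fix $k\in T$ and the nodes at the other lags of $T$. Let $\Gamma_{-k}$ be the Gram determinant of those $a-1$ functionals. Their common kernel contains a unit vector $g$ of the span above. By (2),
$$\sum_{j_k\in\mathcal N}\Gamma(e_j)\ge\Gamma_{-k}\sum_{i\in\mathcal N}|v^Tg(A)A^ke_i|^2\ge4^a\beta^{-2}\,\Gamma_{-k}.$$
The same inequality holds for every subset of $T$, so $Z>0$ by induction. When $\Gamma(e_j)>0$, the $k$th diagonal entry of $(LL^*)^{-1}$ is $\Gamma_{-k}/\Gamma(e_j)$. Since $\Gamma_{-k}$ does not depend on $j_k$, we obtain
$$\mathbb E\operatorname{tr}(LL^*)^{-1}\le\frac1Z\sum_{k\in T}\sum_j\Gamma_{-k}\le an\beta^24^{-a}. \tag{10}$$

Fix $j$ with $\Gamma(e_j)>0$, and let $y\in\mathbb R^n$. Write $g_y=g'+g''$ with $g'\in\ker L$ and $g''\perp\ker L$. Lemmas A.1 and A.2 give
$$\|g'\|_H^2\le\beta^2|y|_K^2\le nK\beta^2\,y^T\mathcal Wy .$$
The entries of $Lg_y$ are $y^TA^ke_{j_k}$, so $\|Lg_y\|^2\le y^T\mathcal Wy$. Hence
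$$\|g''\|_H^2\le\operatorname{tr}(LL^*)^{-1}\,y^T\mathcal Wy .$$
By (1), $\|g''(A)\|\le\beta\|g''\|_H$. Since $y^T=v^Tg'(A)+v^Tg''(A)$, it follows that
$$\|y\|^2\le2\beta^2\|v\|^2\big(nK\eta+\operatorname{tr}(LL^*)^{-1}\big)\,y^T\mathcal Wy .$$
This holds for every $y$, so it bounds $1/\lambda_{\min}(\mathcal W)$. Finally, $\lambda_{\min}(\mathcal W_K^b)\|v\|^2\le|v|_K^2\le1$. Taking expectations and using (10) gives (9). $\square$

The last lemma is used for the converse results.

**Lemma A.5 *(A guarantee for TICS).*** Let $\|A\|\le\rho<1$, and let $d$ be the distance from $A^{n-1}b$ to the span of $b,\dots,A^{n-2}b$. Then
$$\lambda_{\min}(\mathcal W_n^b)\ge\frac{1-\rho^2}{n}\,e^{-2\mathcal F(A)}d^2 .$$

*Proof.* Let $y_0$ satisfy $s_k(y_0)=0$ for $k<n-1$ and $s_{n-1}(y_0)=1$. Then $\|y_0\|=1/d$. Take $K=n$ and $\Theta=p$ in (4). Then $F_{y_0}=1$, so (5) gives $y^T=y_0^TF_y(A)$. By (1),
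$$\|y\|\le\frac{\sqrt n\,\|p\|_H}{d\sqrt{1-\rho^2}}\,|y|_n .$$
For $|w|$ larger than the spectral radius,
$$\log|p(w)|=n\log|w|-\operatorname{Re}\sum_{k\ge1}\frac{\operatorname{tr}A^k}{kw^k}. \tag{11}$$
Taking $|w|=1$ gives $\|p\|_H\le e^{\mathcal F(A)}$. $\square$

## B Proofs of the Main Results

**Proof of Theorem 4.2.** Implicit constants depend only on $\rho$. Let $b$ be an optimal fixed node for the measure considered. Put $r=(1+\rho)/2$ and $\delta=(1-\rho)/4$.

*Step 1: reduction to a horizon of order $n$.* The polynomial
$$q_k(z)=\frac1{2\pi i}\oint_{|w|=r}\frac{w^k}{p(w)}\,\frac{p(w)-p(z)}{w-z}\,dw$$
has degree less than $n$ and satisfies $q_k(A)=A^k$. Hence $|s_k(y)|\le\|q_k\|_H|y|_n$. Bounding the integrand for $|z|=1$ gives
$$\|q_k\|_H\le\frac{2^{n+1}r^{k+1}}{(r-\rho)^n(1-r)} .$$
So there is an integer $K_0=O(n)$ with $K_0\ge n+\mathcal F(A)$ and $\sum_{k\ge K_0}\|q_k\|_H^2\le1$. For $K'=\min\{K,K_0\}$, we get $\mathcal W_K^b\preceq2\mathcal W_{K'}^b$. Taking $c\le1$ ensures $a\le K'-n$. We apply Lemmas A.1, A.2 and A.4 with horizon $K'$, and keep the node $b$ at all larger lags.

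*Step 2: feedback provides the subspace.* Expanding the logarithms in $h$ gives
$$h(re^{i\varphi})=\sum_{k\ge1}\frac{\operatorname{tr}A^k}{k}\,(r^{-k}-r^k)\cos k\varphi .$$
Let $w_0$ maximize $h$ on this circle. The function $h(w_0)-h$ is nonnegative there and has mean $h(w_0)$, so its cosine coefficients are at most $2h(w_0)$ in modulus. Summing over $k$,
$$\mathcal F(A)\le2h(w_0)\sum_{k\ge1}\frac{k}{r^{-k}-r^k}.$$
Thus, for small enough $c$, the bound $a\le c\mathcal F(A)$ implies $h(w_0)\ge a\log(9/\delta^3)$. On the disc $|w-w_0|\le\delta$ we have $\rho+\delta\le|w|\le1-\delta$, so Lemma A.3 applies.

*Step 3: the energy measures.* For a positive semidefinite Hermitian form $Q$ on $\mathbb C^n$ and any matrix $M$,
$$\sum_iQ(Me_i)\le\|M\|^2\sum_iQ(e_i).$$
Apply this with $M=\phi_w(A)$ to each of the $a$ arguments of $\Gamma$ in turn. By (8) and (1), for $|w|=r$,
$$\mathbb E\,\varepsilon_{e_j}(w)^2\le\frac{\|\phi_w(A)\|^{2a}}{1-r^2}\le\frac{\gamma^{2a}}{1-r^2},\qquad\gamma=\frac{\rho+r}{1+\rho r}<1. \tag{12}$$
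By Cauchy's formula, $\|g(A)\|^2$ is at most $(r-\rho)^{-2}$ times the mean of $|g|^2$ on $|w|=r$. So $\eta$ is at most $(r-\rho)^{-2}$ times the mean of $\varepsilon_{e_j}^2$ on that circle, and $\mathbb E\eta=O(\gamma^{2a})$.

Since $K'$ and $\beta^2$ are $O(n)$, inequality (9) and Step 1 show that some schedule satisfies
$$\frac{\lambda_{\min}(\mathcal W_K^b)}{\lambda_{\min}(\mathcal W)}=O\big(n^3(\gamma^{2a}+a4^{-a})\big).$$
This proves the claim for $\lambda_{\min}$. Passing to $\operatorname{tr}(\mathcal W^{-1})^{-1}$ costs at most another factor $n$.

*Step 4: the determinant.* Delete the lags in $T$ from $\mathcal W_K^b$. The resulting matrix dominates $\mathcal W_K^b/(2nK')$ and differs from $\mathcal W_K^b$ by a matrix of rank at most $a$. Its determinant is therefore at least $(2nK')^{-a}\det\mathcal W_K^b$.

Refill the lags $k\in T$ one at a time, and let $\mathcal W'$ be the current Gramian. Some nonzero $y\in\mathcal Y$ is orthogonal to all the columns added so far, and so $y^T\mathcal W'y\le|y|_K^2$. By (6), some column $x=A^ke_i$ has $(y^Tx)^2\ge4^a|y|_K^2/n$. Adding this column multiplies the determinant by
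$$1+x^T(\mathcal W')^{-1}x\ge\frac{(y^Tx)^2}{y^T\mathcal W'y}\ge\frac{4^a}{n}.$$
The total gain is at least $\big(4^a/(2n^2K')\big)^a$. $\square$

**Proof of Proposition 4.3.** Under any schedule, the Gramian of $DAD^{-1}$ lies between $\|D\|^{-2}D\mathcal WD$ and $\|D^{-1}\|^2D\mathcal WD$. Each Gramian eigenvalue therefore changes by a factor between $\kappa^{-2}$ and $\kappa^2$, which gives the first claim.

For the second, take $D=\operatorname{diag}(\sqrt{z_i/x_i})$. Its condition number is at most $\kappa$, because $1\le x_i,z_i\le\kappa$. Let $\tilde A=DAD^{-1}$ and $\nu_i=\sqrt{x_iz_i}$. From $Ax\le\rho x$ and $A^Tz\le\rho z$ we get $\tilde A\nu\le\rho\nu$ and $\tilde A^T\nu\le\rho\nu$ entrywise. Hence $\tilde A^T\tilde A\nu\le\rho^2\nu$, and $\|\tilde A\|\le\rho$. Apply Theorem 4.2 to $\tilde A$, which has the same feedback index as $A$. $\square$

**Proof of Theorem 4.4.** For any network of norm at most $\rho$ and any schedule, some unit vector is orthogonal to the columns at lags $0,\dots,n-2$. Hence
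$$\lambda_{\min}(\mathcal W)\le\frac{\rho^{2n-2}}{1-\rho^2}. \tag{13}$$

Take a real controllable pair $(A_0,b_0)$ with the characteristic polynomial of $A/\rho$, for instance in companion form. Change coordinates so that its infinite-horizon Gramian is $I$. Then $A_0A_0^T+b_0b_0^T=I$, so $\|A_0\|\le1$ and $\|b_0\|\le1$. After a further orthogonal change of coordinates, $b_0$ is a multiple of $e_1$. Set $\hat A=\rho A_0$.

Let $y_0$ and $d$ be as in Lemma A.5 and its proof, for the pair $(\hat A,e_1)$. The identity $F_{y_0}=1$ reads $\sum_ks_k(y_0)w^{-k-1}=1/p(w)$. By Parseval's identity and (11),
$$d^{-2}=\sum_k(y_0^TA_0^kb_0)^2\le\sum_k\rho^{-2k}s_k(y_0)^2\le\rho^2\max_{|w|=\rho}|p(w)|^{-2}\le\rho^{2-2n}e^{2\mathcal F(A/\rho)} .$$
Since $\mathcal F(A)\le\mathcal F(A/\rho)$, Lemma A.5 gives
$$\lambda_{\min}(\mathcal W_K^{e_1})\ge\frac{1-\rho^2}{n}\,\rho^{2n-2}e^{-4\mathcal F(A/\rho)} .$$
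Compare this with (13), allowing another factor $n$ for the average energy. $\square$

**Proof of Corollary 4.5.** Let $A_n$ have characteristic polynomial $p_n$. We have $\frac1n|\operatorname{tr}(A_n/\rho)^k|\le(\rho_0/\rho)^k$. If all the moments tend to zero, dominated convergence gives $\mathcal F(A_n/\rho)=o(n)$, and Theorem 4.4 applies. Otherwise, $\mathcal F(A_n)\ge\epsilon n$ along a subsequence for some $\epsilon>0$. Theorem 4.2 then applies to every network in the infimum. $\square$

**Proof of Theorem 4.6.** Replacing $A$ by $(1-1/K)A$ changes each Gramian by a factor between $e^{-2}$ and $1$ in the semidefinite order, and preserves (3). We may thus assume $\|A\|\le1-1/K$, so that $\beta=e^{o(n)}$.

It suffices to prove the claim along subsequences on which the empirical eigenvalue distribution converges to a measure $\mu$ on $[-1,1]$. By (3), $\int x^2d\mu>0$ and $\mu(\{\pm1\})=0$.

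*Step 1: the subspace.* For nonreal $w$ in the unit disc,
$$\frac{h(w)}n\to\bar h(w)=\int\log\frac{|w|\,|1-xw|}{|w-x|}\,d\mu(x).$$
Put $w=re^{i\varphi}$, multiply the integrand by $1+\cos2\varphi$, and average over $\varphi$. Expanding the logarithms, the result is
$$\tfrac14x^2(r^{-2}-r^2)\ge x^2\log(1/r)\quad\text{if }|x|\le r,$$
$$\log(r/|x|)+\tfrac14r^2(x^{-2}-x^2)\ge-\log(1/r)\quad\text{if }|x|>r .$$
The same weighted average of $\bar h$ is therefore at least
$$\log(1/r)\Big[\int_{|x|\le r}x^2\,d\mu-\mu(|x|>r)\Big],$$
which is positive for $r$ close to one. So $\bar h(w_0)>0$ at some nonreal $w_0$ in the unit disc.

Let $\delta=\frac12\min\{|\operatorname{Im}w_0|,1-|w_0|\}$. Since $A$ is symmetric, Lemma A.3 applies for large $n$ with $a=\lfloor\epsilon n\rfloor$, where $\epsilon\in(0,1)$ is small and fixed.

*Step 2: the bound on $\mathbb E\eta$.* Choose $\rho<1$ with $\mu(|x|\ge\rho)<\epsilon/4$. Call an index $l$ *fast* if $|\lambda_l|\le\rho$, and *slow* otherwise. For large $n$, at most $a/2$ indices are slow.

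Let $\xi_l$ be orthonormal eigenvectors of $A$, and let $v_l=v^T\xi_l$. Then $\|v^Tg(A)\|^2=\sum_lv_l^2|g(\lambda_l)|^2$. By (8),
$$Z\|v\|^2\,\mathbb E\eta\le\sum_l\sum_jv_l^2\,\Gamma(\lambda_l;e_j).$$
The sum of a Hermitian form over an orthonormal basis does not depend on the basis. Both here and in $Z$, we may therefore replace $e_j$ by $\xi_j=(\xi_{j_k})_{k\in T}$. The $k$th functional becomes $v_{j_k}\lambda_{j_k}^k\mathrm{ev}_{\lambda_{j_k}}$. The terms $t(l,j)=v_l^2\Gamma(\lambda_l;\xi_j)$ then have the two expressions
$$t(l,j)=v_l^2\Big(\prod_{k\in T}v_{j_k}^2\lambda_{j_k}^{2k}\Big)\,\Gamma\big(\mathrm{ev}_{\lambda_l},(\mathrm{ev}_{\lambda_{j_k}})_{k\in T}\big)=\frac{v_l^2\,\Gamma(\xi_j)}{1-\lambda_l^2}\prod_{k\in T}\phi_{\lambda_l}(\lambda_{j_k})^2 .$$
In a nonzero term all the indices are distinct, so at least $a/2$ of the $j_k$ are fast.

Let $\gamma=2\rho/(1+\rho^2)<1$. By the second expression, the terms with $l$ fast add up to at most $Z\|v\|^2\gamma^a/(1-\rho^2)$. In a nonzero term with $l$ slow, exchange $l$ with a fast $j_k$. By the first expression, this does not decrease the term. Each term with a fast first index arises from at most $a$ such exchanges. Hence
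$$\mathbb E\eta\le\frac{(a+1)\gamma^a}{1-\rho^2}.$$
The right-hand side of (9) is therefore $e^{-\Omega(n)}$. $\square$

**Proof of Corollary 5.1.** By Proposition 4.3, we may replace $A$ by the symmetric matrix $\tilde A=D^{-1/2}CD^{-1/2}$, which has norm one. Each node has a neighbor, so $\bar R(1)\ge\Delta^{-2}$.

Fix an integer $m\ge1$. A spanning tree can be cut into at most $n/m+1$ trees with at most $\Delta m$ nodes each, by repeatedly removing a minimal rooted subtree with at least $m$ nodes. For $y=D^{1/2}x$,
$$y^T(I\mp\tilde A)y=\tfrac12\sum_{i,l}C_{il}(x_i\mp x_l)^2\ge\sum_{\{i,l\}\text{ in the forest}}(x_i\mp x_l)^2 .$$
On each tree, the last form has a one-dimensional kernel, and only finitely many trees can occur. So there is $c>0$, depending only on $\Delta$ and $m$, such that at most $2(n/m+1)$ eigenvalues of $\tilde A$ exceed $1-c$ in modulus. Thus $\lim_k\limsup_n\bar R(k)\le2/m$ for every $m$, and Theorem 4.6 applies. $\square$

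## C Gaussian Networks

Besides the standard estimate $\|X\|=(2+o(1))\sqrt n$, we use three published results.

- *Circular law* [16]. The empirical eigenvalue distribution of $n^{-1/2}X$ converges in probability to the uniform distribution on the unit disc.
- *Eigenvector conditioning* [17, Theorem 1.7]. With high probability, $X$ has an eigenvector matrix with condition number at most $n^4$.
- *Carbery–Wright inequality* [18]. There is an absolute constant $c_1$ such that every nonzero polynomial $q$ of degree at most $4$ in independent standard normal variables satisfies $\mathbb P(|q|\le t\,\mathbb E|q|)\le c_1t^{1/4}$ for all $t>0$.

**Proof of Theorem 5.2.** Error terms are understood in probability. With high probability, $\|A\|\le\rho$ for a fixed $\rho<1$. The network is almost surely controllable from $e_1$. Indeed, its controllability determinant is a polynomial in $X$ that does not vanish when $X$ is the lower shift matrix.

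We have $\frac1n\operatorname{tr}A^2\to2\tau\sigma^2$, so the first statement follows from Theorem 4.2. From now on $\tau=0$, and it suffices to treat $f=\lambda_{\min}$.

*Step 1: a lower bound for TICS.* Let $d_k$ be the distance from $A^ke_1$ to the span of its predecessors, with $d_0=1$. Orthonormalize these vectors successively. The image under $A$ of each new orthonormal vector is a fresh Gaussian vector. So $d_k^2/d_{k-1}^2$ is $\sigma^2/n$ times a chi-square variable with $n-k$ degrees of freedom.

A chi-square variable $S_m$ with $m$ degrees of freedom has $\mathbb E|\log(S_m/m)|=O(m^{-1/2})$. Hence, uniformly in $k<n$,
$$\log d_k^2=n\psi(k/n)+o(n),\qquad\psi(x)=\int_0^x\log\big(\sigma^2(1-t)\big)\,dt . \tag{14}$$
Note that $\psi(1)=2\log\sigma-1$ and $\int_0^1\psi=\log\sigma-\frac14$. The circular law and $\|A\|\le\rho$ give $\mathcal F(A)=o(n)$. By Lemma A.5,
$$\log f_{\max}^{\rm TI}\ge n\psi(1)+o(n).$$

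*Step 2: smoothing the input directions.* Let $M=I+n^{-4}Y$, where $Y$ is an independent copy of $X$. When $\|Y\|\le3\sqrt n$, the linear map $A\mapsto M^{-1}AM$ on $\mathbb R^{n\times n}$ is within $O(n^{-7/2})$ of the identity in operator norm. Given such a $Y$, the Gaussian laws of $A$ and $M^{-1}AM$ have relative entropy $O(n^{-5})$. By Pinsker's inequality, it suffices to prove the matching upper bound for $M^{-1}AM$. Its Gramians are $M^{-1}\tilde{\mathcal W}M^{-T}$, where
$$\tilde{\mathcal W}=\sum_{k<K}A^kMe_{j_k}e_{j_k}^TM^T(A^T)^k .$$
We bound $\lambda_{\min}(\tilde{\mathcal W})$ for all schedules at once.

The eigenvalues of $A$ are almost surely distinct. Choose unit eigenvectors, real for real eigenvalues and conjugate for conjugate pairs. With high probability, their matrix $V$ satisfies $\|V^{\pm1}\|\le n^5$. A unitary change within each conjugate pair gives a real matrix $U$ with $\|U^{\pm1}\|\le n^5$, such that $\Lambda=U^{-1}AU$ is block diagonal with blocks of size at most two.

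*Step 3: an upper bound on the determinant.* Order the eigenvalues by increasing modulus, and expand $\det\tilde{\mathcal W}$ in the eigenbasis by the Cauchy–Binet formula. By the rearrangement inequality, the minor with lags $k_1<\dots<k_n$ has modulus at most $e^{O(n\log n)}\prod_i|\lambda_i|^{k_i}$. Summing the squares over $k_i\ge i-1$ gives
$$\log\det\tilde{\mathcal W}\le\sum_{i\ne l}\log\max\{|\lambda_i|,|\lambda_l|\}+O(n\log n).$$
The mean of $\log\max\{|z|,|z'|\}$ for independent uniform points in the disc of radius $\sigma$ is $\log\sigma-\frac14$. Truncating the logarithm from below and applying the circular law, we obtain for all schedules
$$\log\det\tilde{\mathcal W}\le n^2\int_0^1\psi+o(n^2). \tag{15}$$

*Step 4: a lower bound on the large eigenvalues.* Fix $\epsilon\in(0,1)$ and let $N=\lfloor(1-\epsilon)n\rfloor$. Let the columns of $Q\in\mathbb R^{n\times N}$ be an orthonormal basis for the span of $e_1,\dots,A^{N-1}e_1$. For $j\in\mathcal N^N$, define a polynomial in $G\in\mathbb R^{n\times n}$ by
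$$P_j(G)=\det\big(Q^TU\,[\Lambda^kGe_{j_k}]_{k<N}\big).$$
Its total degree is at most $n$. Group the rows of $G$ according to the blocks of $\Lambda$. Each row of $[\Lambda^kGe_{j_k}]_{k<N}$ is linear in one group, so by Cauchy–Binet, $P_j$ has degree at most two in each group. At $G_0=U^{-1}e_1\mathbf 1^T$, we have $|P_j(G_0)|=\prod_{k<N}d_k$ for every $j$.

We need $P_j$ at $G=U^{-1}M$. Given $A$, this matrix is Gaussian with covariance at least $n^{-18}I$. It can therefore be written as $G_1+n^{-9}\Xi$, where $\Xi$ has independent standard normal entries and is independent of $(A,G_1)$. With high probability $\|G_1\|\le3n^5$. Condition on such $A$ and $G_1$, and regard $P_j$ as a polynomial in $\Xi$.

The point $G_0$ corresponds to a value of $\Xi$ with entries of size at most $4n^{14}$. There are $e^{O(n\log n)}$ orthonormal Hermite polynomials of degree at most $n$ in $n^2$ variables, and each has modulus at most $e^{O(n\log n)}$ at that value. Consequently,
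$$\mathbb EP_j^2\ge e^{-O(n\log n)}\prod_{k<N}d_k^2 . \tag{16}$$

Reveal the groups of rows of $\Xi$ one at a time, and let $m_i$ be the conditional expectation of $P_j^2$ after $i$ groups. Given the earlier groups, $m_i$ is a nonnegative polynomial of degree at most four with mean $m_{i-1}$. By the Carbery–Wright inequality, $(m_{i-1}/m_i)^{1/8}$ has conditional mean at most an absolute constant $c_2\ge1$. Multiplying these bounds and using Markov's inequality,
$$\mathbb P\big(P_j^2\le n^{-16n}\,\mathbb EP_j^2\big)\le c_2^n\,n^{-2n}.$$
There are at most $n^n$ choices of $j$. By a union bound, (14) and (16), with high probability all of them satisfy
$$\log P_j(U^{-1}M)^2\ge n^2\int_0^{1-\epsilon}\psi-o(n^2). \tag{17}$$

*Step 5: conclusion.* Take any schedule, and let $j$ list its nodes at the first $N$ lags. The product of the $N$ largest eigenvalues of $\tilde{\mathcal W}$ is at least $\det(Q^T\tilde{\mathcal W}Q)\ge P_j(U^{-1}M)^2$. By (15) and (17),
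$$(n-N)\log\lambda_{\min}(\tilde{\mathcal W})\le n^2\int_{1-\epsilon}^1\psi+o(n^2).$$
Thus $\frac1n\log f_{\max}^{\rm TV}\le\frac1\epsilon\int_{1-\epsilon}^1\psi+o(1)$. The first term on the right tends to $\psi(1)$ as $\epsilon\to0$. Together with Step 1 and $f_{\max}^{\rm TI}\le f_{\max}^{\rm TV}$, this completes the proof. $\square$
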